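# A Complete Certificate Template for Positive Almost Sure Reachability in Polynomial Systems with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift and variant functions certify almost sure reachability, but a search among polynomials can fail even when the property holds. We give a fixed template that is complete for a large class of nonlinear systems. Consider $x_{k+1}=f(x_k,v_k)+w_k$ on $\mathbb R^n$, where $f$ is any polynomial map and the noises are independent, with bounded densities and finite variances. We prove that a bounded open set is reached almost surely from every state, with bounded mean return time, if and only if it has a ranking function
$$V=\ln R_n+\Big(\ln R_{n-1}+\big(\cdots+(\ln R_1)^2\big)^2\Big)^2$$
with rational functions $R_i\ge1$. The depth $n$ cannot be lowered. The mean hitting time is then $O((\ln\|x_0\|)^{2^{n-1}})$, and this exponent is attained. The template also covers all other cases of almost sure reachability, except possibly for critical systems, which are the nonlinear counterpart of spectral radius one.

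## I. Introduction

Whether a stochastic system reaches a target with probability one is a basic question in control and in program verification. Majumdar, Sathiyanarayana and Soudjani [2] showed that this property is equivalent to the existence of a drift function and a variant function. To use their result, one must know in which class of functions to search.

Kordabad, Majumdar, Motwani and Soudjani [1] showed that the obvious class is too small. Adapting an example from [3], they found a polynomial system that reaches its target almost surely and has no polynomial drift function. They went on to analyze linear systems with additive noise, and proposed a structural characterization of nonlinear systems as a direction for further work. Later sum-of-squares methods [4], [5] give sufficient tests only. The completeness results we know for explicit templates require bounded regions [6], [7] or homogeneous dynamics [8].

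**Contribution.** This paper identifies a complete template on the whole state space, in every dimension and for dynamics of every degree. We assume that the noise has a full-dimensional additive part (Assumption 1). The results are as follows.

1. A nest of $n$ logarithms of rational functions is complete for *positive* almost sure reachability, that is, reachability with bounded mean return time (Theorem 1).
2. The depth is optimal, and so is the resulting bound on mean hitting times (Example 1). For positively reachable targets, we determine exactly when a semialgebraic drift function exists (Corollary 11).
3. Positive almost sure reachability is characterized by the signs of at most $n$ Lyapunov exponents and by the stationary law. The same data decide almost sure reachability unless the first nonnegative exponent is zero (Theorem 4). That critical case is left open.

Several ingredients have earlier sources. Lyapunov exponents govern stationarity of random affine recursions, by Brandt [9] and Bougerol and Picard [10]. Correcting a logarithmic norm by a function on the sphere goes back to Khasminskii [11], and was used for time series in [12]. Escape to infinity has been studied for polynomial autoregressions [13] and for random polynomial automorphisms of the plane [14]. We need a general escape statement as a tool (Proposition 6), and prove it to keep the paper self-contained.

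**Outline.** Section II states the problem and the main theorem. Section III shows that smaller templates fail. Section IV proves the characterization and constructs the certificates. Section V concludes.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $t^+=\max(t,0)$, and $\ell(x)=\ln(e+\|x\|)\ge1$. The letters $c,C$ denote positive constants that may change from line to line. We write $\pi(h)=\int h\,d\pi$ and abbreviate total variation by TV. The lower density of a set $S$ of integers is $\liminf_N |S\cap[1,N]|/N$.

## II. Preliminaries and Problem Statement

We study the system
$$x_{k+1}=F(x_k,\omega_k):=f(x_k,v_k)+w_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
where $f$ is a polynomial map with real coefficients and $\omega_k=(v_k,w_k)$.

**Assumption 1.** The $\omega_k$ are i.i.d. The vectors $v_k$ and $w_k$ are independent, and each has a bounded density and a finite second moment. The vector $v_k$ may be absent.

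The noise may have bounded support and may be arbitrarily small. Write $Ph(x)=\mathbb E[h(F(x,\omega_0))]$ and $\Delta h=Ph-h$.

For a bounded open set $G$, let $\tau_G=\min\{k\ge1:x_k\in G\}$. We call $G$ *almost surely reachable* if $\mathbb P_x(\tau_G<\infty)=1$ for all $x\in\mathbb R^n$. We call it *positively* almost surely reachable if, in addition, $\sup_{x\in G}\mathbb E_x\tau_G<\infty$.

The certificates of [2] are the following.

**V1: Drift.** A radially unbounded $V\ge0$ with $\Delta V\le0$ outside a compact set.

**V2: Variant.** A function $U$ with $\{U\le0\}\subseteq G$ and the following property for each $s>0$. On $\{V\le s\}$, the function $U$ is bounded above and, wherever it is positive, decreases in one step by at least $\delta(s)>0$ with probability at least $\epsilon(s)>0$.

A *ranking function* for $G$ is a radially unbounded $V\ge0$ with $\Delta V\le-1$ outside $G$. It supplies both certificates. Indeed, it satisfies V1, and by Markov's inequality $U=V\mathbf 1_{G^c}$ satisfies V2 with $\delta=1/2$ and $\epsilon(s)=1/(2s)$. Foster's bound [15, Ch. 11] gives
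$$\mathbb E_x\tau_G\le V(x)\quad(x\notin G),\qquad \mathbb E_x\tau_G\le1+PV(x)\quad(x\in\mathbb R^n).\tag{2}$$

**The template.** Let $\mathcal R$ be the set of ratios $p/q$ of polynomials with $p\ge q>0$ on $\mathbb R^n$. Define
$$\mathcal T_0=\{0\},\qquad \mathcal T_i=\{\ln R+V^2:\ R\in\mathcal R,\ V\in\mathcal T_{i-1}\}.$$
These classes increase with $i$ and are preserved by linear changes of coordinates. Continuous semialgebraic functions grow at most polynomially [16, §2.6]. Hence, by induction, every $V\in\mathcal T_i$ with $i\ge1$ satisfies
$$V\le C\ell^{\,2^{i-1}},\qquad M^{2^{i-1}}V\in\mathcal T_i\ \text{ for all integers }M\ge1.\tag{3}$$

**Theorem 1.** *Under Assumption 1, a bounded open set $G$ is positively almost surely reachable for (1) if and only if it has a ranking function in $\mathcal T_n$. In that case $\mathbb E_x\tau_G\le C\ell(x)^{2^{n-1}}$ for all $x$.*

The proof is given in Section IV. We use the following elementary facts. Every polynomial map $Q$ satisfies
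$$\ell(Q(x,\omega))\le C(\ell(x)+\ell(\omega)),\tag{4}$$
and $\ell(\omega_0)$ has moments of all orders. Thus $Ph$ is continuous whenever $h$ is continuous and $|h|\le C\ell^C$. The law of $F(x,\omega_0)$ has a density bounded by a constant $\beta$ independent of $x$. This law depends continuously on $x$ in TV, because translation is continuous in $L^1$.

**Lemma 2.** *Let $Q\neq0$ be a polynomial map on $\mathbb R^d$ of degree at most $\kappa$, and let $[Q]$ be the supremum of $\|Q\|$ on the unit ball.*

*(i) For every ball $B$ and every $t>0$,*
$$\operatorname{vol}\{x\in B:\|Q(x)\|\le t\sup\nolimits_B\|Q\|\}\le C(d,\kappa)\,t^{1/\kappa}\operatorname{vol}B.$$

*(ii) If $\xi$ has a bounded density and a finite second moment, then $\mathbb E\big(\ell([Q])-\ell(Q(\xi))\big)^+\le C$, where $C$ depends only on $\kappa$ and the law of $\xi$.*

*Proof.* Part (i) is the multivariate Remez inequality [17], applied to the largest component of $Q$. It gives
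$$\mathbb P(\|Q(\xi)\|\le t[Q])\le C\rho^{-2}+C\rho^dt^{1/\kappa}\qquad(\rho\ge1).$$
Taking $\rho=t^{-1/(2d\kappa)}$ for $t\le1$ shows that $\ln([Q]/\|Q(\xi)\|)$ has a uniform exponential upper tail. This implies (ii). ∎

## III. The Limitations of Smaller Templates

We first isolate the mechanism behind the polynomial counterexample in [1]. Let $d_k$ be the degree in $x_0$ of the polynomial map $(x_0,\omega_0,\dots,\omega_{k-1})\mapsto x_k$.

**Proposition 3.** *Under Assumption 1, if a continuous semialgebraic function satisfies V1, then $\sup_kd_k<\infty$.*

*Proof.* Let $V$ be such a function, with exceptional compact set $K$. The minimum and maximum of $V$ on a sphere are semialgebraic functions of its radius and tend to infinity. So there are $a,b>0$ with $\|x\|^a\le V(x)\le\|x\|^b$ for large $\|x\|$.

Suppose $d_k>b/a$. Choose a unit vector $\zeta$ at which the degree-$d_k$ part of $x_k$ is a nonzero polynomial in the noise, and start from $x_0=t\zeta$. As $t\to\infty$, the ratio $\|x_k\|/t^{d_k}$ has an almost surely positive limit.

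Let $\sigma$ be the first time in $K$. On $\{\sigma<k\}$, the norm $\|x_k\|$ is bounded by a finite random variable that does not depend on $t$. Hence, almost surely, $\sigma\ge k$ for large $t$, and $V(x_{k\wedge\sigma})/t^b\to\infty$. By V1 this ratio has mean at most one for large $t$, which contradicts Fatou's lemma. ∎

This obstruction applies to polynomials, rational functions without poles, and ReLU networks. The next example shows that the full depth in Theorem 1 is needed.

**Example 1.** Let $n\ge2$, let $w_k$ be standard Gaussian, and consider
$$x^{(1)}_{k+1}=\tfrac12x^{(1)}_k+w^{(1)}_k,\qquad x^{(i)}_{k+1}=c_i\,x^{(i-1)}_kx^{(i)}_k+w^{(i)}_k\quad(2\le i\le n).$$
For suitably small $c_i>0$, every nonempty bounded open set is positively almost surely reachable; this is checked after Theorem 4. Since $d_k\ge k+1$, there is no continuous semialgebraic drift function. We show that, from $x_0=(e^T,0,\dots,0)$,
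$$\mathbb E_{x_0}\tau_G\ge c\,T^{2^{n-1}}\quad\text{for large }T.\tag{5}$$

For $j\ge1$, each coordinate of $x_j$ has a density bounded by one. By Markov's inequality there are constants $C_i$, independent of $T$ and $t$, such that
$$\sum_{j=1}^{t}\Big(\big(-\ln|x_j^{(i-1)}|\big)^++|\ln c_i|\Big)\le C_it\tag{6}$$
has probability at least $1-1/(4n)$. Put
$$t_0=0,\qquad t_1=\lfloor T/2\rfloor,\qquad t_i=\lfloor t_{i-1}^2/(2C_i+4)\rfloor.$$
Let $E_i$ be the event that $\ln|x^{(l)}_k|\ge t_l$ for all $l\le i$ and $t_{l-1}<k\le t_l$. We claim that $\mathbb P(E_i)\ge1-i/(2n)$ for large $T$.

For $i=1$ this holds because $x^{(1)}_k$ is Gaussian with mean $2^{-k}e^T$ and variance at most $4/3$. Now suppose that $E_{i-1}$ holds and that (6) holds with $t=t_i$. For $t_{i-1}<k\le t_i$,
$$\sum_{j=1}^{k-1}\ln|c_ix_j^{(i-1)}|\ge\tfrac12t_{i-1}^2-C_it_i\ge2t_i.$$
Thus $x_k^{(i)}$ is an affine function of $w_0^{(i)}$ whose slope has modulus at least $e^{2t_i}$. Conditionally on the remaining noise, $|x_k^{(i)}|<e^{t_i}$ has probability at most $e^{-t_i}$. A union bound over $k$ proves the claim.

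On $E_n$ we have $\tau_G>t_n$, which gives (5). By (2) and (3), no ranking function lies in $\mathcal T_{n-1}$. Nor can one be a polynomial of degree less than $2^{n-1}$ in logarithms of elements of $\mathcal R$.

## IV. Almost Sure Reachability for Polynomial Systems

Suppose that, after a linear change of coordinates, the state splits into blocks $x=(x^{(1)},\dots,x^{(r)})$ such that the update of each block involves no later block. The first $i$ blocks then form a subsystem. When discussing block $i$, we write
$$y=x^{(i)},\qquad u=(x^{(1)},\dots,x^{(i-1)}).$$

We call (1) a **cascade** if there is such a splitting in which every block has a polynomial lift $z=\Phi(y)$ satisfying
$$z_{k+1}=A(u_k,\omega_k)z_k+b(u_k,\omega_k),\tag{7}$$
with $A$ and $b$ polynomial. We require that the components of $\Phi$ include the coordinates of $y$ and, together with $1$, are linearly independent.

Put $A_k=A(u_k,\omega_k)$, $\Pi_{j,k}=A_{k-1}\cdots A_j$ and $\Pi_k=\Pi_{0,k}$. From (7),
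$$\ell(z_{k+1})\le\ell(z_k)+C(\ell(u_k)+\ell(\omega_k)).\tag{8}$$

Call a subsystem *ergodic* if its law converges in TV, from every initial state, to a stationary law $\pi$ under which $\ell$ has moments of all orders. The TV distance to $\pi$ is continuous in the initial state and nonincreasing in time. By Dini's theorem, the convergence is uniform on compact sets.

Suppose that the $u$-subsystem is ergodic, which is vacuous for $i=1$, and take $u_0\sim\pi$. Then $(A_k)$ is stationary and ergodic, and $\mathbb E(\ln\|A_0\|)^+<\infty$. By the Furstenberg–Kesten theorem [18],
$$\chi_i:=\inf_k\tfrac1k\,\mathbb E\ln\|\Pi_k\|=\lim_k\tfrac1k\ln\|\Pi_k\|\in[-\infty,\infty)\quad\text{a.s.}$$
Proposition 8 below shows that the first $i$ blocks are ergodic when $\chi_1,\dots,\chi_i<0$. So the exponents are defined successively, up to the first nonnegative one.

The cascade is **stable** if all $r$ exponents are negative. Otherwise it is **critical** or **unstable**, according as the first nonnegative exponent is zero or positive. A linear system with additive noise is a cascade with one block, and $\chi_1$ is the logarithm of its spectral radius.

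**Theorem 4.** *Let Assumption 1 hold and let $G$ be bounded and open. Then the following statements hold, for any choice of blocks and lifts.*

| System | Conclusion |
|---|---|
| Not a cascade | $G$ is not almost surely reachable. |
| Unstable cascade | $\lVert x_k\rVert\to\infty$ a.s. from every state, so $G$ is not almost surely reachable. |
| Critical cascade | $G$ is not positively almost surely reachable. |
| Stable cascade, with stationary law $\pi$ | $G$ is almost surely reachable if and only if $\pi(G)>0$. It then has a ranking function in $\mathcal T_r$. |

In Example 1 we have $\chi_1=-\ln2$ and $\chi_i\le\ln c_i+\pi(\ell)$, where $\pi$ is the stationary law of the earlier blocks. Choosing $c_2,\dots,c_n$ successively small makes the cascade stable. Its stationary law has a positive density, because the noise is Gaussian.

### A. Reduction to cascades

For a space $\mathcal V$ of polynomials containing $1$, let $\mathcal V^s$ be the span of all products of $s$ of its elements. A space that is stable under translations is also stable under differentiation.

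**Lemma 5.** *Let $y\in\mathbb R^d$.*

*(i) A translation-stable subalgebra $\mathcal B\subseteq\mathbb R[y]$ containing $1$ is generated by its linear forms.*

*(ii) If $\mathcal V\subseteq\mathbb R[y]$ is translation-stable and infinite-dimensional, then $\mathcal V^{2d}$ contains all powers of some nonzero linear form.*

*Proof.* **Part (i).** Choose coordinates $y=(y',y'')$ such that $y'$ spans the linear forms in $\mathcal B$. For $p\in\mathcal B$ and any constant vector $a$, Taylor's formula gives
$$p(a,y'')=\sum_\alpha\frac{(a-y')^\alpha}{\alpha!}\,\partial_{y'}^\alpha p(y',y'')\in\mathcal B.\tag{9}$$
If $p$ depends on $y''$, then (9) is nonconstant for some $a$, and one of its derivatives has degree one. This contradicts the choice of $y'$.

**Part (ii).** Complexify $\mathcal V$. We use Macaulay's pairing $\langle h,p\rangle=(h(\partial)p)(0)$, which identifies $\mathbb C[[\xi]]$ with the dual of $\mathbb C[y]$.

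The annihilator $I$ of $\mathcal V$ is an ideal of infinite codimension. Hence $\mathbb C[[\xi]]/I$ has a quotient that is a one-dimensional complete local domain. The normalization of that quotient is $\mathbb C[[t]]$. We obtain a formal arc $\gamma\ne0$, with $\gamma(0)=0$, on which $I$ vanishes. Since $\langle h,e^{\gamma(t)\cdot y}\rangle=h(\gamma(t))$, every coefficient of the series $e^{\gamma(t)\cdot y}$ in $t$ lies in $\mathcal V$.

Write $\gamma(t)\cdot y=\sum_{i=1}^s\gamma_i(t)\lambda_i(y)$, where $1\le s\le d$ and both the series $\gamma_i$ and the linear forms $\lambda_i$ are linearly independent. Put $\Gamma_i=\gamma_i(t_1)+\dots+\gamma_i(t_s)$. The coefficients of
$$\prod_{j=1}^se^{\gamma(t_j)\cdot y}=\exp\sum_i\Gamma_i\lambda_i$$
lie in $\mathcal V^s$. If they did not span $\mathbb C[\lambda_1,\dots,\lambda_s]$, the same duality would give a nonzero series $h$ with $h(\Gamma)=0$.

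The Jacobian $\det(\gamma_i'(t_j))$ is nonzero, because the $\gamma_i'$ are linearly independent. By the chain rule and induction, all derivatives of $h$ then vanish at $\Gamma$. Setting $t_1=\dots=t_s=0$ gives $h=0$, a contradiction.

Thus all powers of $\lambda_1$ and of its conjugate lie in the complexification of $\mathcal V^d$. All powers of $\operatorname{Re}\lambda_1$ and $\operatorname{Im}\lambda_1$ therefore lie in $\mathcal V^{2d}$. ∎

**Proposition 6.** *Under Assumption 1, if a bounded set is almost surely reachable, then (1) is a cascade.*

*Proof.* Choose a triangular splitting with as many blocks as possible. For a given block, fixing real values of $u$ and $\omega$ turns its update into a polynomial map of $y$. Let $\mathcal G$ consist of all these maps and all translations. Let $\mathcal V\subseteq\mathbb R[y]$ be the smallest space that contains the affine functions and is stable under composition with $\mathcal G$.

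If $\mathcal V$ is finite-dimensional, a basis $1,\Phi$ extending $1,y$ gives (7). Suppose instead that $\mathcal V$ is infinite-dimensional for some block, and take the first such block.

**Step 1: $\mathcal V^s=\mathbb R[y]$ for some $s$.** The set
$$\mathcal B=\{p:\ \mathbb R[p]\subseteq\mathcal V^s\text{ for some }s\}$$
is a $\mathcal G$-stable subalgebra. By Lemma 5 it is generated by a nonzero space of linear forms. If that space were proper, the block could be split further. So $\mathcal B$ contains every coordinate, and the claim follows.

**Step 2: an expansion inequality.** Randomize the start as $x_0=\bar x_0+w_{-1}$, where $w_{-1}$ is an independent copy of $w_0$ and $\bar x_0$ vanishes outside the $y$-block. Put $\bar x_k=x_k-w_{k-1}$. For each $J$ there is a polynomial map $Y_J$ with
$$(y_k,\dots,y_{k+J})=Y_J(\bar x_k,\xi_k),\qquad \xi_k=(w_{k-1},\omega_k,\dots,\omega_{k+J-1}).$$
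The vector $\xi_k$ is independent of $\bar x_k$.

Let $\mathcal M\subseteq\mathbb R[u,y]$ be the $\mathbb R[u]$-module generated by $1$ and the components of $Y_J(\cdot,\xi)$, for all $J$ and all real $\xi$. It is stable under translations and under composition with each $F(\cdot,\omega)$. As in (9), it is also stable under substituting a constant for $u$. Hence $\mathcal M\cap\mathbb R[y]$ is $\mathcal G$-stable, so it contains $\mathcal V$.

By Step 1, $\|y\|^{4s}$ is a finite sum of products of $s$ elements of $\mathcal M$. For some $J\ge1$, each of these elements is bounded by $C(1+\|u\|)^C(1+[Y_J(x,\cdot)])$. Taking logarithms,
$$4\ell(y)\le\ell([Y_J(x,\cdot)])+C\ell(u).$$
Apply this at $x=\bar x_k$ and use Lemma 2(ii). The defects
$$e_k=\Big(4\ell(y_k)-\max_{0\le j\le J}\ell(y_{k+j})\Big)^+$$
then satisfy $\mathbb Ee_k\le C\,\mathbb E\ell(u_k)\le C(k+1)^n$. The last bound follows from (8) for the earlier blocks. The constants do not depend on $\bar x_0$.

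**Step 3: escape.** By Markov's inequality there is an $L$, independent of $\bar x_0$, such that with probability at least $1/2$,
$$e_k+\ell(\omega_k)\le L(k+1)^{n+2}\quad\text{for all }k\ge0.$$
Let $M$ be large, and choose $\bar x_0$ so that $\ell(y_0)\ge M$ with probability greater than $1/2$. We work on the intersection of these two events.

Set $k_0=0$, and let $k_{j+1}$ maximize $\ell(y_k)$ over $k_j\le k\le k_j+J$. Then $k_j\le jJ$, so $e_{k_j}\le3^jM$ for all $j$ if $M$ is large. Induction gives
$$\ell(y_{k_{j+1}})\ge3\ell(y_{k_j})\ge3^{j+1}M.$$
In particular, the $k_j$ increase strictly. For $k_j\le k\le k_{j+1}$, inequality (4) gives
$$3^{j+1}M\le C\ell(x_k)+CL(j+1)^{n+2}.$$
For large $M$ it follows that $\ell(x_k)\ge M/C$ for all $k$. So the trajectory avoids the given bounded set with positive probability. By Fubini's theorem, the same holds from some deterministic initial state. This contradicts almost sure reachability. ∎

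### B. Construction of the certificate

The next lemma turns a negative stationary mean into a pointwise inequality. The correction has compact support, which will let us approximate it by the logarithm of a rational function.

**Lemma 7.** *Consider an ergodic subsystem with state $u$ and stationary law $\pi$. Let $a$ be continuous, with $\limsup_{\|u\|\to\infty}a(u)<0$ and $\pi(a)<0$. Then there are $\eta>0$ and a continuous, compactly supported $h$ such that $a+\Delta h\le-\eta$ everywhere.*

*Proof.* Choose $L$ large and $\eta$ small so that the bounded function $a'=\max(a,-L)+2\eta$ has $\pi(a')<0$ and is nonpositive outside a compact set $K$. Put $S_j=\sum_{l<j}P^la'$. Then $S_1\le0$ outside $K$. By uniform convergence on $K$, there is an $m\ge1$ with $S_m\le0$ on $K$.

The function $h_0=\min_{0\le j<m}S_j$ is bounded, continuous and nonpositive. Since $\min_{1\le j\le m}S_j\le0=S_0$, we have
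$$a'+Ph_0\le\min_{1\le j\le m}S_j\le h_0.$$
Thus $a+\Delta h_0\le-2\eta$.

We now cut off slowly. Let $\vartheta=\min\{1,(2-N^{-1}\ln\ell)^+\}$, with $N$ so large that $\vartheta=1$ on $K$, and put $h=\vartheta h_0$. By (4),
$$\mathbb E_u(\vartheta(u)-\vartheta(u_1))^+\le C/N\quad\text{for all }u.$$
Since $h_0\le0$,
$$a+\Delta h\le(1-\vartheta)a+\vartheta\,(a+\Delta h_0)+\frac{C\sup|h_0|}{N}\le-2\eta+\frac{C\sup|h_0|}{N}.$$
Taking $N$ large completes the proof. ∎

To proceed from one block to the next, we need a form of negative drift that survives squaring. Let $H\in\bigcup_j\mathcal T_j$ be a function of the state $u$ of a subsystem. Call $H$ **regular** if $H\ge\max(1,c\ell)$ and, for all large $\|u\|$,
$$H(u_1)-H(u)\le g(u)D(u,\omega_0),\qquad |D|\le C\ell(\omega_0)^C,\qquad \mathbb ED\le-c.\tag{10}$$
Here $g\ge1$ is continuous and $g/H\to0$ at infinity.

Squaring $0\le H(u_1)\le H(u)+gD$ shows that $H^2$ is again regular, with
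$$g'=Hg\ge c\ell,\qquad D'=2D+(g/H)D^2.\tag{11}$$
The extra factor $\ell$ in $g'$ pays for the growth that, by (8), the subsystem can cause in the next block. This is why the template uses one square per block.

**Proposition 8.** *Under Assumption 1, if a cascade has $\chi_1,\dots,\chi_i<0$, then the subsystem of its first $i$ blocks has a regular function in $\mathcal T_i$ and is ergodic.*

*Proof.* We use induction on $i$. Let $\pi$ be the stationary law of the $u$-subsystem, and let $H\in\mathcal T_{i-1}$ be regular for it. When $i=1$ there is no $u$, and we take $W=0$, $g=1$ and $h=0$ below.

**Step 1: a correction on the sphere.** For a function $\phi(u,\zeta)$, with $\zeta$ a unit vector in the space of $z$, define
$$\mathcal L\phi(u,\zeta)=\mathbb E_u\Big[\ln\|A_0\zeta\|^2+\phi\Big(u_1,\frac{A_0\zeta}{\|A_0\zeta\|}\Big)\Big]-\phi(u,\zeta).$$
The integrand is taken to be $-\infty$ when $A_0\zeta=0$.

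Since $\chi_i<0$, monotone convergence gives $m\ge1$ and $\varepsilon\in(0,1]$ such that
$$\psi_0(u)=\frac1m\,\mathbb E_u\ln\Big(\|\Pi_m\|^2+\varepsilon\sum_{l=0}^{m-1}\|\Pi_l\|^2\Big)$$
satisfies $\pi(\psi_0)<0$. Put
$$\nu_j(z)=\|\Pi_jz\|^2+\varepsilon\sum_{l=0}^{j-1}\|\Pi_lz\|^2,\qquad \phi_0(u,\zeta)=\frac1m\sum_{j=0}^{m-1}\mathbb E_u\ln\nu_j(\zeta).$$
We have $\nu_j(\zeta)\ge\varepsilon$. Hence $\phi_0$ and $\psi_0$ are continuous and bounded in modulus by $C\ell(u)$. Also, $\phi_0$ is even in $\zeta$.

The form $\nu_j$, computed from time $1$ and evaluated at $A_0\zeta$, is at most $\nu_{j+1}(\zeta)$. The sum therefore telescopes:
$$\mathcal L\phi_0(u,\zeta)\le\tfrac1m\mathbb E_u\ln\nu_m(\zeta)\le\psi_0(u).$$

Let $\phi_1=\vartheta(u)\phi_0$, where $0\le\vartheta\le1$ is continuous, compactly supported, and equal to one on a large ball. With $q=(1-\vartheta)\ell$, we obtain
$$\mathcal L\phi_1\le\psi:=\psi_0+C(q+Pq).$$
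The function $\psi$ is continuous and $|\psi|\le C\ell$. If the ball is large enough, then $\pi(\psi)=\pi(\psi_0)+2C\pi(q)<0$.

**Step 2: adding the earlier blocks.** Let $g$ and $D$ now denote the data (11) of $H^2$, so that $g\ge c\ell$. By (7),
$$\ln(1+\|z_1\|^2)-\ln(1+\|z\|^2)\le C_1g(u)\ell(\omega_0).$$
Set $W=(MH)^2$. By (3), we may choose $M$ so large that $MH\in\mathcal T_{i-1}$ and, for all large $\|u\|$,
$$\mathbb E[M^2D+C_1\ell(\omega_0)]\le-2,\qquad \psi+\Delta W\le-1.\tag{12}$$
Since $W$ is $\pi$-integrable, $\pi(\psi+\Delta W)=\pi(\psi)<0$. Lemma 7 gives $h$ and $\eta>0$ such that $\phi_2=\phi_1+h$ satisfies
$$\mathcal L\phi_2+\Delta W\le-\eta\quad\text{everywhere}.$$

**Step 3: rational approximation.** Consider the bounded rational maps
$$\iota(u)=\frac{(1,u)}{1+\|u\|^2},\qquad \jmath(z)=\frac{zz^\top}{1+\|z\|^2}.$$
The map $\iota$ embeds the one-point compactification of the $u$-space. The closure of the image of $\jmath$ is $\{t\zeta\zeta^\top:0\le t\le1,\ \|\zeta\|=1\}$.

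The function $\phi_2$ is even in $\zeta$ and compactly supported in $u$. Hence $t\phi_2(u,\zeta)$ defines a continuous function on the product of these two compact sets. Apply the Weierstrass theorem to its exponential and multiply by a constant. This gives a polynomial $S$, with $S\ge e$ on that product, such that
$$\phi(u,\zeta)=\ln S(\iota(u),\zeta\zeta^\top)$$
is within $\eta/4$ of $\phi_2$ plus a constant. Therefore
$$\mathcal L\phi+\Delta W\le-\eta/2.\tag{13}$$

With $z=\Phi(y)$, define
$$R=(1+\|z\|^2)\,S(\iota(u),\jmath(z)),\qquad \widetilde H=\ln R+W\in\mathcal T_i.$$

**Step 4: $\widetilde H$ is regular.** We use the same function $g(u)$. Clearly $\widetilde H\ge\max(1,c\ell)$. The ratio $g/\widetilde H$ tends to zero as $\|u\|\to\infty$, because $g/W$ does. It also tends to zero as $\|y\|\to\infty$ with $u$ bounded.

Let $\delta$ be the one-step increment of $\widetilde H$. The term $\ln S$ is bounded and $g(u)\to\infty$. So there is a $\rho$ such that, for $\|u\|>\rho$,
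$$\delta\le g(u)\big(M^2D+C_1\ell(\omega_0)+1\big).$$
After enlarging $\rho$ if necessary, (12) gives (10) in this region.

For $\|u\|\le\rho$ we have $\delta\le C\ell(\omega_0)^C$. We claim that, for some $N$,
$$\mathbb E\max(\delta,-N)\le-\eta/4\qquad\text{whenever }\|u\|\le\rho,\ \|z\|\ge N.\tag{14}$$
Otherwise, take a violating state for each $N$, and pass to a subsequence along which $(u,z/\|z\|)$ converges to some $(u_*,\zeta)$. For each $\omega_0$, the variables $\max(\delta,-N)$ converge to the integrand of $(\mathcal L\phi+\Delta W)(u_*,\zeta)$. This includes the case $A_0\zeta=0$, where the limit is $-\infty$. The reverse Fatou lemma now contradicts (13).

By (14), condition (10) holds in the second region with $\max(\delta,-N)/g(u)$ in the role of $D$. Since $\|z\|\ge\|y\|$, the two regions cover the complement of a bounded set.

**Step 5: ergodicity.** Repeated use of (11) gives
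$$\Delta\widetilde H^{\,2p}\le-c\widetilde H^{\,p}+C$$
for each power of two $p$, with constants depending on $p$. The time averages of the laws from a fixed initial state are therefore tight. Any limit point is stationary, and $\ell$ has moments of all orders under it.

It remains to show that the laws from any two initial states merge in TV. Let $U_0$ be the set of $u_0$ from which $\Pi_k\to0$ almost surely, so that $\pi(U_0)=1$. Two trajectories with the same $u_0\in U_0$ and the same noise approach each other, by (7). Their difference at time $k$ is unchanged when the last additive noise $w_{k-1}$ is removed from both. That noise is independent of the rest and has a density, so the two laws merge in TV.

For arbitrary initial states, ergodicity of the $u$-subsystem lets us couple the states at a late time so that their $u$-components agree and lie in $U_0$ with probability close to one. The previous argument then applies. ∎

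### C. Necessity of negative exponents

**Lemma 9.** *Under Assumption 1, if $G$ is positively almost surely reachable, then there is a $\theta>0$ such that, from every initial state, the visit times to $G$ almost surely have lower density at least $\theta$.*

*Proof.* Let $T=\sup_{x\in G}\mathbb E_x\tau_G$. For $x\in G$ and Borel $E\subseteq G$,
$$\mathbb P_x(x_{\tau_G}\in E)=\sum_{k\ge1}\mathbb P_x(\tau_G\ge k,\ x_k\in E)\le\beta T\operatorname{vol}E.$$
Let $\tau_1<\tau_2<\cdots$ be the visit times. Conditionally on the history up to $\tau_j$, the event $\tau_{j+2}-\tau_{j+1}>t$ has probability at most
$$q(t)=\min\Big\{1,\ \beta T\int_G\mathbb P_x(\tau_G>t)\,dx\Big\}.$$
Moreover, $\sum_{t\ge0}q(t)\le\beta T^2\operatorname{vol}G=:1/\theta$.

The even-indexed gaps can thus be dominated by i.i.d. variables of mean at most $1/\theta$, and so can the odd-indexed gaps. The strong law of large numbers gives $\limsup_j\tau_j/j\le1/\theta$. ∎

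**Proposition 10.** *Under Assumption 1, consider a cascade with $\chi_1,\dots,\chi_{i-1}<0$.*

*(i) If $\chi_i>0$, then $\|x_k\|\to\infty$ almost surely from every initial state.*

*(ii) If some bounded open set is positively almost surely reachable, then $\chi_i<0$.*

*Proof.* Given $u_0$ and the noise, $z_k$ equals $\Pi_k\Phi(y_0)$ plus a term that does not depend on $y_0$. By linear independence of $1,\Phi$, the nonconstant coefficients of this polynomial in $y_0$ have norm at least $c\|\Pi_k\|$. Its supremum on the ball $B_\rho$ of radius $\rho\ge1$ about the origin is therefore at least $c\rho\|\Pi_k\|$. With $\kappa=\deg\Phi$, Lemma 2(i) gives
$$\frac{\operatorname{vol}\{y_0\in B_\rho:\|z_k\|\le t\}}{\operatorname{vol}B_\rho}\le C\Big(\frac{t}{\rho\|\Pi_k\|}\Big)^{1/\kappa}.\tag{15}$$

**Part (i).** Let $U_1$ be the set of $u_0$ from which $k^{-1}\ln\|\Pi_k\|\to\chi_i$ almost surely. For $u_0\in U_1$ and $t=k$, the right side of (15) is almost surely summable. By the Borel–Cantelli lemma and Fubini's theorem, $\|y_k\|\to\infty$ almost surely for Lebesgue-almost every $(u_0,y_0)$ with $u_0\in U_1$.

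From any initial state, $(u_j,y_j)$ has a density for $j\ge1$, and $\mathbb P(u_j\in U_1)\to1$. The Markov property proves (i).

**Part (ii), Step 1: contraction is frequent.** Take $u_0\sim\pi$, take $y_0$ independent and uniform on $B_\rho$, and set the remaining coordinates to zero. Let $q_k$ be the probability that $x_k\in G$, conditionally on $u_0$ and the noise. By Lemma 9 and Fatou's lemma,
$$\liminf_N\frac1N\sum_{k\le N}q_k\ge\theta\quad\text{a.s.}$$
The lift is bounded on $G$. By (15), we can fix $\rho$ so large that $q_k\le\theta/2$ whenever $\|\Pi_k\|\ge1/2$. Hence $\{k:\|\Pi_k\|<1/2\}$ almost surely has lower density at least $\theta/2$.

**Part (ii), Step 2: contractions can be chained.** Put $\alpha=\theta/4$. Call a time $j$ *good* if, for every $N\ge N_0$, at least $\alpha N$ of the times $k\in(j,j+N]$ satisfy $\|\Pi_{j,k}\|<1/2$. Call it *bad* otherwise. By Step 1, we can choose $N_0\ge1$ so that a given time is bad with probability at most $\alpha/2$. By the ergodic theorem, the bad times have density at most $\alpha/2$.

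Let $j_0$ be the first good time. Let $j_{l+1}$ be the first good $k>j_l$ with $\|\Pi_{j_l,k}\|<1/2$; it exists by comparison of densities. Every earlier contraction time after $j_l$ is bad. Since $j_l$ is good,
$$j_{l+1}-j_l\le N_0+\alpha^{-1}\,\#\{\text{bad times in }(j_l,j_{l+1})\}.$$
Summing gives $j_l-j_0\le lN_0+(\tfrac12+o(1))j_l$, so $\liminf_l l/j_l\ge1/(2N_0)$. Since $\|\Pi_{j_l}\|\le2^{-l}\|\Pi_{j_0}\|$, we conclude that $\chi_i\le-(\ln2)/(2N_0)<0$. ∎

### D. Proofs of the main results

*Proof of Theorem 4.* The first row is Proposition 6. An almost surely reachable set is visited infinitely often, so the second row follows from Proposition 10(i). The third row follows from Proposition 10(ii).

Suppose that the cascade is stable. By Proposition 8, it is ergodic and has a regular function $H\in\mathcal T_r$. If $\pi(G)=0$, the stationary process almost surely never visits $G$, so $G$ is not almost surely reachable.

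If $\pi(G)>0$, choose a continuous $\varphi$ with $0\le\varphi\le\mathbf 1_G$ and $\pi(\varphi)>0$. The function $a=\Delta H-\varphi$ has $\pi(a)=-\pi(\varphi)<0$, and $a\le-c$ outside a compact set by (10). Lemma 7 gives a continuous, compactly supported $h$ with
$$\Delta(H+h)\le-\eta\quad\text{outside }G.$$

As in Step 3 of Proposition 8, there is an $R'\in\mathcal R$, polynomial in $\iota(x)$, such that $\ln R'$ is within $\eta/4$ of $h$ plus a constant. Absorbing $R'$ into the outermost rational function of $H$ shows that $V=H+\ln R'$ lies in $\mathcal T_r$. This function is radially unbounded and satisfies $\Delta V\le-\eta/2$ outside $G$. By (3), a suitable multiple of $V$ is a ranking function in $\mathcal T_r$. Reachability follows from (2). ∎

*Proof of Theorem 1.* If $G$ is positively almost surely reachable, only the last row of Theorem 4 can apply. It gives a ranking function in $\mathcal T_r\subseteq\mathcal T_n$. Conversely, a ranking function in $\mathcal T_n$ gives $\mathbb E_x\tau_G\le C\ell(x)^{2^{n-1}}$ for all $x$, by (2), (3) and (4). ∎

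The construction also shows when logarithms can be avoided.

**Corollary 11.** *Under Assumption 1, suppose that some bounded open set is positively almost surely reachable. Then a continuous semialgebraic function satisfying V1 exists if and only if $\sup_kd_k<\infty$.*

*Proof.* Necessity is Proposition 3. Suppose that the degrees are bounded, and treat the whole state as one block. The space $\mathcal V$ in the proof of Proposition 6 is then finite-dimensional, so (1) is a cascade with $r=1$. It is stable by Theorem 4.

In this case $W=0$, and Step 4 of Proposition 8 gives a regular function $\ln R$ with $g=1$ and $|D|\le C\ell(\omega_0)$. Since $\omega_0$ has a finite second moment,
$$\mathbb Ee^{\alpha D}\le1-c\alpha+C\alpha^2\le1$$
for small rational $\alpha>0$. Hence the semialgebraic function $R^\alpha$ satisfies V1. ∎

## V. Conclusion

For polynomial systems satisfying Assumption 1, a nest of $n$ logarithms of rational functions restores the completeness that polynomial templates lack. It certifies every positively almost surely reachable target, and its depth is optimal. Outside the critical case, it certifies every almost surely reachable target.

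Three questions remain open. The first is almost sure reachability for critical cascades. Both outcomes occur there, as Gaussian random walks in dimensions two and three show. The second is whether the template stays complete when the noise is degenerate. The third is effective synthesis, since our proof gives no bound on the degrees of the rational functions.
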